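\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\bar{\varepsilon}}
\newcommand{\I}[1]{\mathbb{I}_{[#1]}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Robust Constraint Satisfaction and Practical Stability in Data-Driven MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the closed-loop guarantees for the $n$-step data-driven model predictive control (MPC) scheme with tightened output constraints due to Berberich, K\"ohler, M\"uller, and Allg\"ower. For a linear time-invariant system of order $n$, persistently exciting data, a horizon of at least $2n$, and sufficiently small measurement noise, the scheme is recursively feasible, satisfies the constraints, and practically exponentially stabilizes the origin on any prescribed sublevel set of its Lyapunov function. The proof consists of two elementary lemmas and one contraction estimate. It covers all positive regularization weights and gives an ultimate bound on the Lyapunov function that is quadratic in the noise level. Two conditions that the original argument also uses are stated as hypotheses: a norm bound on the initial input-output window, and a representation property of the data constant in the tightening. An example shows that neither can be omitted.
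\end{abstract}

\section{Introduction}
Model predictive control (MPC) enforces constraints by optimizing over predicted trajectories~\cite{Rawlings}. For a linear time-invariant (LTI) system, these predictions can be taken from the column span of a Hankel matrix of measured data~\cite{Willems}, which leads to data-driven MPC~\cite{YangLi,Coulson}. Noise makes the predictions inexact, so output constraints have to be tightened. Berberich, K\"ohler, M\"uller, and Allg\"ower~\cite{Source} constructed such a tightening. Their main result~\cite[Theorem~10]{Source} asserts constraint satisfaction and practical exponential stability of the closed loop for small noise.

Its proof is spread over two papers. In~\cite{Source}, a shifted candidate solution is shown to satisfy the tightened constraints. The stability analysis is imported from~\cite[Lemmas~1 and~2, Proposition~1, Theorem~3]{TAC}. It involves an input-output-to-state stability (IOSS) inequality, a local upper bound on the value function that is then extended to a sublevel set, and a suitable choice of the two regularization weights. Kl\"oppelt et al.~\cite{Kloeppelt} adapt the tightening to process noise and again refer to~\cite{TAC} for stability. A shorter analysis based on inherent robustness is given in~\cite{Inherent}, but it excludes output constraints, assumes a constraint qualification, and uses a slack weight that grows as the noise vanishes. The results for noisy data without terminal ingredients~\cite{Bongard} and with terminal sets~\cite{Yang26} concern other schemes and also impose input constraints only.

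In this paper, we prove the theorem directly, for the unchanged scheme. In an $n$-step scheme, the next extended state consists of exactly the $n$ samples whose stage cost is dropped by shifting. If this state is large relative to the current value of the Lyapunov function, then shifting removes a fixed fraction of that value. If it is small, then steering it to zero at once costs only a fraction of that value. This alternative gives a contraction without an IOSS inequality, a separate bound on the value function, tuning of the weights, or sensitivity analysis. The recursion that defines the tightening enters through a single identity.

Several ingredients are known. The prediction error bound, the choice of the slack variable, and the two deadbeat candidates come from~\cite{TAC}, and our identity regroups the feasibility computation of~\cite[Proposition~8]{Source}. Bounding the Hankel coefficients by means of a sublevel set appears in~\cite{Bongard,Kloeppelt}, and switching to a local controller where the predicted state is small appears in~\cite{Bongard}. We prove all that we need of these. The only external result is the fundamental lemma of~\cite{Willems}.

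Our statement makes explicit two conditions that are used in the proof in~\cite{Source} but not listed in its theorem. The initial window must obey the bound $\xi_{\max}$ built into the tightening, and the data constant $c_{pe}$ must actually bound the coefficients needed to represent a trajectory. Without either condition, the conclusion can fail.

Sections~\ref{sec:setting} and~\ref{sec:MPC} recall the setting and the scheme. Section~\ref{sec:theory} contains the entire proof. Section~\ref{sec:example} justifies the hypotheses by an example, and Section~\ref{sec:conclusion} concludes.

\section{Setting}\label{sec:setting}
We write $\I{a,b}$ for the integers from $a$ to $b$ and $z_{[a,b]}$ for the column vector that stacks $z_a,\dots,z_b$. The Hankel matrix $H_K(z)$ of $\{z_k\}_{k=0}^{N-1}$ has the columns $z_{[j,j+K-1]}$, $j\in\I{0,N-K}$. The plant is an unknown LTI system $G$ of order $n$ with $m$ inputs, $p$ outputs, and a minimal realization
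\begin{align*}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k.
\end{align*}
A \emph{trajectory} is an input-output sequence generated by these equations from some initial state. We denote by $\Phi$ the observability matrix, so that $\Phi x$ stacks the first $n$ outputs obtained from $x$ under zero input. By observability, $\Phi$ is injective, and $x_t$ is a linear function of the extended state
\begin{align*}
\xi_t=\begin{bmatrix}u_{[t-n,t-1]}\\y_{[t-n,t-1]}\end{bmatrix}.
\end{align*}

\begin{definition}
An input $\{u_k\}_{k=0}^{N-1}$ is persistently exciting of order $K$ if $H_K(u)$ has full row rank.
\end{definition}

\begin{theorem}[Fundamental lemma~\cite{Willems}]\label{thm:FL}
Let $(u^d,y^d)$ be a trajectory whose input is persistently exciting of order $K+n$. Then the trajectories of length $K$ are exactly the pairs $(H_K(u^d)\alpha,H_K(y^d)\alpha)$.
\end{theorem}

As in~\cite[Theorem~10]{Source}, the setpoint is the origin. The constraints are $u_t\in\mathbb{U}$, where $\mathbb{U}$ is a compact convex polytope with $0$ in its interior, and $y_t\in\mathbb{Y}=\{y\mid\norm{y}_\infty\le y_{\max}\}$ with $y_{\max}>0$. The controller has access to data $\{u^d_k,\tilde y^d_k\}_{k=0}^{N-1}$ with $\tilde y^d_k=y^d_k+\varepsilon^d_k$ and to online measurements $\tilde y_t=y_t+\varepsilon_t$. The noise is arbitrary subject to $\norm{\varepsilon^d_k}_\infty\le\eps$ and $\norm{\varepsilon_t}_\infty\le\eps$, where $\eps>0$.

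\section{Robust data-driven MPC}\label{sec:MPC}
This section recalls the scheme of~\cite{Source} and rewrites its tightening in the form used in the proof.

\subsection{MPC scheme}
Let $\ell(u,y)=u^\top Ru+y^\top Qy$ with $Q,R\succ0$, and let $\lambda_\alpha>0$, $\lambda_\sigma\ge0$. At time $t$, the following problem is solved over $\alpha\in\mathbb{R}^{N-L-n+1}$ and sequences $\bar u,\bar y,\sigma$ indexed by $\I{-n,L-1}$:
\begin{subequations}\label{eq:MPC}
\begin{align}
J^*_t=\min\;&\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\eps\norm{\alpha}_2^2+\lambda_\sigma\norm{\sigma}_2^2\nonumber\\
\text{s.t.}\;\;&\bar u=H_{L+n}(u^d)\alpha,\;\;\bar y+\sigma=H_{L+n}(\tilde y^d)\alpha,\label{eq:hankel}\\
&(\bar u,\bar y)_{[-n,-1]}=(u,\tilde y)_{[t-n,t-1]},\label{eq:init}\\
&\norm{\sigma}_\infty\le\eps(1+\norm{\alpha}_1),\label{eq:slack}\\
&(\bar u,\bar y)_{[L-n,L-1]}=0,\label{eq:term}\\
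&\bar u_k\in\mathbb{U},\quad k\in\I{0,L-1},\label{eq:input}\\
&\norm{\bar y_k}_\infty+a_{1,k}\norm{\bar u}_1+a_{2,k}\norm{\alpha}_1+a_{3,k}\norm{\sigma}_\infty\nonumber\\
&\qquad+a_{4,k}\le y_{\max},\quad k\in\I{0,L-n-1}.\label{eq:output}
\end{align}
\end{subequations}
We set $J^*_t=\infty$ if the problem is infeasible. Otherwise the minimum is attained, since the constraints are closed and a bound on the cost bounds $\alpha$, and with it all other variables. At each of the times $t=0,n,2n,\dots$, the controller takes any minimizer and applies $u_{[t,t+n-1]}=\bar u_{[0,n-1]}$.

\subsection{Constraint tightening}\label{sec:tightening}
The coefficients in~\eqref{eq:output} are built from the following constants.
\begin{itemize}
\item $\Gamma$ is such that every state $x$ can be steered to zero in $n$ steps by an input with
\begin{align}\label{eq:Gamma}
\norm{u_{[0,n-1]}}_1\le\Gamma\norm{\Phi x}_\infty.
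\end{align}
\item $\rho_k$ is the smallest constant with $\norm{y_k}_\infty\le\rho_k\norm{y_{[0,n-1]}}_\infty$ for all trajectories with zero input, and $\rho^{\max}_i=\max_{k\in\I{0,n-1}}\rho_{i+k}$.
\item $\xi_{\max}=\max\{\norm{\xi}_1\mid\xi\in\mathbb{U}^n\times\mathbb{Y}^n\}$.
\item $c_{pe}>0$ is a data constant, specified in Assumption~\ref{ass:data}.
\end{itemize}
For all $k$, $a_{2,k}=\eps a_{3,k}$. For $k\in\I{0,n-1}$,
\begin{align}\label{eq:a0}
a_{1,k}=0,\quad a_{3,k}=1+\rho_n^{\max},\quad a_{4,k}=\eps\rho_n^{\max},
\end{align}
and for $k\in\I{0,L-2n-1}$,
\begin{align}
a_{1,k+n}&=a_{1,k}+2\eps c_{pe}a_{3,k},\nonumber\\
a_{3,k+n}&=1+\rho_{2n+k}+\Gamma(1+\rho_L^{\max})a_{1,k+n},\label{eq:arec}\\
a_{4,k+n}&=a_{4,k}+\eps a_{3,k}(1+2c_{pe}\xi_{\max})\nonumber\\
&\quad+\eps\rho_{2n+k}+\eps\Gamma\rho_L^{\max}a_{1,k+n}.\nonumber
\end{align}

Because $a_{2,k}=\eps a_{3,k}$, the tightening depends on the decision variables only through the two numbers
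\begin{align}\label{eq:ve}
v=\norm{\bar u}_1,\qquad e=\norm{\sigma}_\infty+\eps\norm{\alpha}_1.
\end{align}
Namely, \eqref{eq:output} reads $\norm{\bar y_k}_\infty+\tau_k(v,e)\le y_{\max}$, where
\begin{align*}
\tau_k(v,e)=a_{1,k}v+a_{3,k}e+a_{4,k}
\end{align*}
is nondecreasing in both arguments. Given $v$ and $e$, put
\begin{gather*}
E(\rho)=e+\rho(e+\eps),\qquad v^+=v+\Gamma E(\rho_L^{\max}),\\
e^+=\eps+2\eps c_{pe}(v^++\xi_{\max}).
\end{gather*}
Then~\eqref{eq:a0} says that $\tau_k(v,e)=E(\rho_n^{\max})$ for $k<n$, and~\eqref{eq:arec} says that
\begin{align}\label{eq:identity}
\tau_{k+n}(v,e)=E(\rho_{2n+k})+\tau_k(v^+,e^+).
\end{align}
To check this, insert $e^+$ to obtain
\begin{align*}
\tau_k(v^+,e^+)=a_{1,k+n}v^++a_{4,k}+\eps a_{3,k}(1+2c_{pe}\xi_{\max}).
\end{align*}
After inserting $v^+$, the coefficients of $v$, $e$, and $1$ in~\eqref{eq:identity} are the three equations in~\eqref{eq:arec}.

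\section{Theoretical guarantees}\label{sec:theory}
We state the assumptions and two lemmas in Section~\ref{sec:ass}, prove a one-step estimate in Section~\ref{sec:feas}, and iterate it in Section~\ref{sec:stab}.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{ass:data}
The input $u^d$ is persistently exciting of order $L+2n$. The constant $c_{pe}$ is chosen such that, for every trajectory $(u,y)$ on $\I{-n,L+n-1}$, there is an $\alpha$ with
\begin{align}\label{eq:rep}
\begin{split}
&\begin{bmatrix}H_{L+n}(u^d)\\H_{L+n}(y^d)\end{bmatrix}\alpha=\begin{bmatrix}u_{[0,L+n-1]}\\y_{[0,L+n-1]}\end{bmatrix},\\
&\norm{\alpha}_1\le c_{pe}\big(\norm{u_{[0,L+n-1]}}_1+\norm{\xi_0}_1\big).
\end{split}
\end{align}
\end{assumption}

Such a constant exists by Theorem~\ref{thm:FL}, because $y_{[0,L+n-1]}$ is linear in $(u_{[0,L+n-1]},\xi_0)$. The choice in~\cite{Source} is $c_{pe}=\norm{H_{u\xi}^\dagger}_1$, the induced $1$-norm of the pseudoinverse of the matrix $H_{u\xi}$ whose $j$th column stacks $u^d_{[j,j+L+n-1]}$ and the noise-free extended state $\xi^d_j$, $j\in\I{0,N-L-n}$. (This uses $n$ data points before time $0$.) That choice satisfies~\eqref{eq:rep} whenever
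\begin{align}\label{eq:solv}
H_{u\xi}\alpha=\begin{bmatrix}u_{[0,L+n-1]}\\\xi_0\end{bmatrix}
\end{align}
is solvable for every trajectory: the pseudoinverse then returns a solution, and trajectories with the same input and the same $\xi_0$ coincide. Solvability of~\eqref{eq:solv} is asserted and used in~\cite{Source}. By Theorem~\ref{thm:FL}, it holds if the input is persistently exciting of order $L+3n$. Order $L+2n$ does not always suffice (Section~\ref{sec:example}), which is why we specify $c_{pe}$ by the property~\eqref{eq:rep}.

\begin{assumption}\label{ass:L}
$L\ge2n$.
\end{assumption}

The next two lemmas pass from feasible points to trajectories and back. By time invariance, we state them for $t=0$. Both use that $\norm{H_{L+n}(\varepsilon^d)\alpha}_\infty\le\eps\norm{\alpha}_1$. Given a feasible point of~\eqref{eq:MPC}, let $\hat x$ and $\hat y$ be the state and output generated by the input $\bar u$ from the true state $x_{-n}$.

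\begin{lemma}[{cf.~\cite[Lemma~2]{TAC}}]\label{lem:error}
Every feasible point satisfies $\norm{\hat y_k-\bar y_k}_\infty\le E(\rho_{n+k})$ for $k\in\I{0,L-1}$.
\end{lemma}
\begin{proof}
Let $z=H_{L+n}(y^d)\alpha$. By linearity, $(\bar u,z)$ is a trajectory, and~\eqref{eq:hankel} gives $\norm{z-\bar y}_\infty\le e$. Hence $\hat y-z$ is an output for zero input, and by~\eqref{eq:init} its first $n$ samples are bounded by $e+\eps$. Therefore $\norm{\hat y_k-z_k}_\infty\le\rho_{n+k}(e+\eps)$, and the triangle inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $(u',y')$ be a trajectory on $\I{-n,L+n-1}$ that agrees with the closed loop up to time $n-1$. Then there is a point $(\bar u',\bar y',\alpha',\sigma')$ satisfying \eqref{eq:hankel}--\eqref{eq:slack} at time $n$ such that $(\bar u'_k,\bar y'_k)=(u'_{n+k},y'_{n+k})$ for $k\ge0$ and
\begin{align}\label{eq:lift}
\norm{\alpha'}_1\le c_{pe}\big(\norm{\bar u'}_1+\norm{\xi_0}_1\big).
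\end{align}
\end{lemma}
\begin{proof}
Take $\alpha'$ from~\eqref{eq:rep}, and let $\nu$ be $\varepsilon_{[0,n-1]}$ followed by $L$ zero samples. Set $\bar u'=u'_{[0,L+n-1]}$, $\bar y'=y'_{[0,L+n-1]}+\nu$, and $\sigma'=H_{L+n}(\varepsilon^d)\alpha'-\nu$.
\end{proof}

\subsection{Recursive feasibility and contraction}\label{sec:feas}
Following~\cite{Source}, we consider the Lyapunov function
\begin{align*}
V_t=J_t^*+\gamma\,\xi_t^\top P\xi_t,\qquad\gamma>0,\;P\succ0.
\end{align*}
There, $P$ comes from an IOSS inequality, whereas here it is arbitrary. The stage cost defines a norm on extended states by $|\xi_t|^2=\sum_{k=t-n}^{t-1}\ell(u_k,y_k)$. We first treat weights $\gamma$ small enough that
\begin{align}\label{eq:gamma}
\gamma\,\xi^\top P\xi\le\tfrac12|\xi|^2\quad\text{for all }\xi.
\end{align}
We call a constant \emph{uniform} if it depends only on the system and on $N$, $L$, $\mathbb{U}$, $\mathbb{Y}$, $\Gamma$, $Q$, $R$, $\lambda_\alpha$, $\lambda_\sigma$, $\gamma$, $P$, and the level $V_{ROA}$ below. In particular, it does not depend on the data values, on $c_{pe}$, on $\eps$, on the noise, or on the initial condition.

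\begin{proposition}\label{prop:step}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:L} and inequality~\eqref{eq:gamma} hold. For any $V_{ROA}>0$, there are uniform constants $\theta,\delta_0\in(0,1)$ with the following property. If $0<\delta\le\delta_0$ and
\begin{align*}
\eps\max\{1,c_{pe}^2\}\le\delta^2,\quad V_t\le V_{ROA},\quad\norm{\xi_t}_1\le\xi_{\max}
\end{align*}
at an optimization time $t$, then Problem~\eqref{eq:MPC} is feasible at time $t+n$, and
\begin{align}\label{eq:step}
V_{t+n}\le\theta\big(V_t+\eps^2/\delta^2\big).
\end{align}
\end{proposition}
\begin{proof}
Let $t=0$, let $(\bar u,\bar y,\alpha,\sigma)$ be the minimizer used by the controller, and define $r>0$ by
\begin{align*}
r^2=V_0+\eps^2/\delta^2\le V_{ROA}+1.
\end{align*}
Let $\delta\le\kappa\le1$, where the threshold $\kappa$ is fixed below. We write $O(s)$ for a quantity whose norm is at most $s$ times a uniform constant independent of $\delta$ and $\kappa$.

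\emph{(i) Size of the errors.}
Since $V_0\le r^2$, the vectors $\xi_0$, $\bar u$, $\bar y_{[0,L-1]}$, and $\sqrt{\eps}\,\alpha$ are $O(r)$. As $\eps\le\delta r$ and $\sqrt{\eps}\le\delta$, constraint~\eqref{eq:slack} gives $e\le\eps+2\eps\norm{\alpha}_1=O(\delta r)$. By Lemma~\ref{lem:error},
\begin{align}\label{eq:small}
\norm{\hat y_k-\bar y_k}_\infty\le E(\rho_{n+k})=O(\delta r),\quad k\in\I{0,L-1}.
\end{align}
Moreover, $\eps\le\delta$ and $\eps c_{pe}\le\delta$, so induction in~\eqref{eq:arec} yields $a_{3,k}=O(1)$ and $a_{1,k},a_{4,k}=O(\delta)$.

\emph{(ii) The candidate.}
Choose the switching time
\begin{align*}
j=\begin{cases}n&\text{if }|\xi_n|\le\kappa r\quad\text{(Case 1)},\\
L-n&\text{if }|\xi_n|>\kappa r\quad\text{(Case 2)}.\end{cases}
\end{align*}
Let $(u',y')$ follow $(\bar u,\hat y)$ up to time $j-1$, then steer $\hat x_j$ to zero in $n$ steps according to~\eqref{eq:Gamma}, and then remain zero. Since $j\ge n$, Lemma~\ref{lem:lift} turns this trajectory into a point satisfying \eqref{eq:hankel}--\eqref{eq:slack} at time $n$. Since $j+n\le L$, this point also satisfies~\eqref{eq:term}. Let $v',e'$ be its values of~\eqref{eq:ve}.

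In Case~1, $\hat x_j=x_n$ is linear in $\xi_n$ and hence $O(\kappa r)$. In Case~2, the terminal constraint at time $0$ and~\eqref{eq:small} give
\begin{align}\label{eq:terminal}
\norm{\Phi\hat x_j}_\infty=\norm{\hat y_{[L-n,L-1]}}_\infty\le E(\rho_L^{\max})=O(\delta r).
\end{align}
Thus the samples $(u'_k,y'_k)$ with $k\ge j$ are $O(\kappa r)$ in both cases, and $O(\delta r)$ in Case~2. It follows that $v'=O(r)$. By~\eqref{eq:lift} and $\sqrt{\eps}\,c_{pe}\le\delta$, we get $\sqrt{\eps}\,\alpha'=O(\delta r)$, and then
\begin{align}\label{eq:eprime}
e'\le\eps+2\eps\norm{\alpha'}_1=O(\delta r).
\end{align}
Consequently, both regularization terms of the candidate are $O(\delta^2r^2)$, and $\tau_k(v',e')=O(\delta)$ for all $k$.

\emph{(iii) Feasibility.}
At prediction steps $k$ with $n+k\ge j$, the input $\bar u'_k$ and the left-hand side of~\eqref{eq:output} are $O(\kappa)$. Hence~\eqref{eq:input} and~\eqref{eq:output} hold at these steps if $\kappa$ is small enough. This leaves only the steps $k\in\I{0,L-2n-1}$ in Case~2. There, $\bar u'_k=\bar u_{n+k}\in\mathbb{U}$ and $\bar y'_k=\hat y_{n+k}$. We have $v'\le v^+$ by~\eqref{eq:Gamma} and~\eqref{eq:terminal}, and therefore $e'\le e^+$ by~\eqref{eq:lift}, \eqref{eq:eprime}, and $\norm{\xi_0}_1\le\xi_{\max}$. Lemma~\ref{lem:error} and the identity~\eqref{eq:identity} now give
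\begin{align*}
&\norm{\bar y'_k}_\infty+\tau_k(v',e')\\
&\quad\le\norm{\bar y_{n+k}}_\infty+E(\rho_{2n+k})+\tau_k(v^+,e^+)\\
&\quad=\norm{\bar y_{n+k}}_\infty+\tau_{n+k}(v,e)\le y_{\max}.
\end{align*}

\emph{(iv) Contraction.}
By optimality at time $n$ and~\eqref{eq:gamma},
\begin{align}\label{eq:cost}
V_n\le\tfrac12|\xi_n|^2+\sum_{k=n}^{L+n-1}\ell(u'_k,y'_k)+O(\delta^2r^2).
\end{align}
In Case~1, the right-hand side is $O(\kappa^2r^2)$. Fix $\kappa<1$ so small that it is at most $r^2/2$ and that (iii) applies. In Case~2, we insert $|\xi_n|^2=\sum_{k=0}^{n-1}\ell(\bar u_k,\hat y_k)$ into~\eqref{eq:cost}. Since~\eqref{eq:small} implies $\ell(\bar u_k,\hat y_k)=\ell(\bar u_k,\bar y_k)+O(\delta r^2)$, we obtain
\begin{align*}
V_n&\le\sum_{k=0}^{L-n-1}\ell(\bar u_k,\hat y_k)-\tfrac12|\xi_n|^2+O(\delta^2r^2)\\
&\le r^2-\tfrac12\kappa^2r^2+O(\delta r^2).
\end{align*}
Choose $\delta_0\le\kappa$ such that the last term is at most $\kappa^2r^2/4$ for $\delta\le\delta_0$. In both cases, $V_n\le\theta r^2$ with $\theta=1-\kappa^2/4$.
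\end{proof}

The proof never compares the regularization terms of the candidate with those of the previous minimizer. The former are negligible by themselves, and the latter serve only to bound $\alpha$. This is why the weights need no tuning.

\subsection{Constraint satisfaction and stability}\label{sec:stab}
The main result follows by induction.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:L} hold, and let $V_{ROA},\lambda_\alpha,\gamma>0$, $\lambda_\sigma\ge0$, and $P\succ0$ be arbitrary. There are uniform constants $\eps_0,b>0$, $M\ge1$, and $\theta\in(0,1)$, with $b\eps_0^2\le V_{ROA}$, such that the following holds. If
\begin{align}\label{eq:noise}
\eps\max\{1,c_{pe}^2\}\le\eps_0,
\end{align}
and the initial condition satisfies $V_0\le V_{ROA}$ and $\norm{\xi_0}_1\le\xi_{\max}$, then Problem~\eqref{eq:MPC} is feasible at all times $0,n,2n,\dots$, the closed loop satisfies $u_t\in\mathbb{U}$ and $y_t\in\mathbb{Y}$ for all $t\ge0$, and
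\begin{align}\label{eq:decay}
V_{in}\le M\theta^iV_0+b\eps^2,\qquad i\ge0.
\end{align}
If~\eqref{eq:gamma} holds, then $M=1$, and at all optimization times $V_t\le V_{ROA}$ and
\begin{align}\label{eq:monotone}
V_{t+n}-b\eps^2\le\theta\,(V_t-b\eps^2).
\end{align}
\end{theorem}
\begin{proof}
First assume~\eqref{eq:gamma}. Take $\theta,\delta_0$ from Proposition~\ref{prop:step}, fix $\delta\in(0,\delta_0]$ with $\theta\delta^2\le(1-\theta)V_{ROA}$, and set
\begin{align*}
\eps_0=\delta^2,\qquad b=\frac{\theta}{(1-\theta)\delta^2}.
\end{align*}
Then $b\eps_0^2\le V_{ROA}$, and~\eqref{eq:step} is the same as~\eqref{eq:monotone}. Suppose that $V_t\le V_{ROA}$ and $\norm{\xi_t}_1\le\xi_{\max}$ at an optimization time $t$. For $k\in\I{0,n-1}$, we have $u_{t+k}=\bar u_k\in\mathbb{U}$. Since $\tau_k(v,e)=E(\rho_n^{\max})$ for these $k$, Lemma~\ref{lem:error} gives
\begin{align*}
\norm{y_{t+k}}_\infty\le\norm{\bar y_k}_\infty+\tau_k(v,e)\le y_{\max}.
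\end{align*}
In particular, $\norm{\xi_{t+n}}_1\le\xi_{\max}$. Proposition~\ref{prop:step} yields feasibility at time $t+n$ and~\eqref{eq:monotone}, hence $V_{t+n}\le V_{ROA}$. All claims follow by induction.

For general $\gamma$, choose $M\ge1$ such that $\gamma/M$ satisfies~\eqref{eq:gamma}, and let $\tilde V_t$ be the Lyapunov function with this weight. The controller does not depend on $\gamma$, and $\tilde V_t\le V_t\le M\tilde V_t$. Apply the first part to $\tilde V_t$, multiply $b$ by $M$, and decrease $\eps_0$ so that $b\eps_0^2\le V_{ROA}$ still holds.
\end{proof}

\begin{remark}\label{rk:source}
In~\cite[Theorem~10]{Source}, constraint satisfaction and exponential convergence to $V_t\le\beta(\eps)$ are asserted for given data, for $\lambda_\alpha,\lambda_\sigma$ in suitable intervals, and for $\eps\le\min\{\eps_0,\bar c_{pe}/c_{pe}\}$. Here $\beta:[0,\eps_0]\to[0,V_{ROA}]$ is continuous and strictly increasing with $\beta(0)=0$. Theorem~\ref{thm:main} gives this form with arbitrary intervals, $\beta(\eps)=b\eps^2$, and $\bar c_{pe}=\eps_0/c$, where $c$ is the value of $c_{pe}$ for the given data or any upper bound on it over a family of data sets. Our two explicit conditions, namely~\eqref{eq:rep} and $\norm{\xi_0}_1\le\xi_{\max}$, are those used to construct and bound the candidate $\alpha'$ in the proof of~\cite[Proposition~8]{Source}. The second one holds whenever the $n$ samples before time $0$ satisfy the constraints. The square in~\eqref{eq:noise} agrees with~\cite{TAC}, where the symbol $c_{pe}$ denotes a squared norm.
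\end{remark}

\section{Example}\label{sec:example}
This section is not needed for the proof. It shows that, with $c_{pe}=\norm{H_{u\xi}^\dagger}_1$, neither the bound on $\xi_0$, nor property~\eqref{eq:rep}, nor the square in~\eqref{eq:noise} can be removed from Theorem~\ref{thm:main}. Consider
\begin{align*}
y_t=-2y_{t-1}+q\,u_t,\qquad q\ge2,
\end{align*}
for which $n=1$, $\rho_k=2^k$, and $\Gamma=1/q$. Let $L=4$, $\mathbb{U}=[-\frac1{4q},1]$, and $y_{\max}=1$, so that $\xi_{\max}=2$. The scheme is designed for some $\eps>0$, while the actual noise is zero. Every output sequence determines its input, so we describe trajectories by their outputs, beginning one step earlier. Column $j$ of $H_{u\xi}$ is then $Tw_j$, where $w_j=y^d_{[j-2,j+4]}$ and $T\in\mathbb{R}^{7\times7}$ is invertible. Put $h=\max_{j\in\I{0,N-5}}|y^d_{j-1}|$, and let $\mathbf{e}_1,\dots,\mathbf{e}_7$ be the unit vectors.

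\emph{Time $0$.} For $s\in(0,\frac18]$, start from $y_{-2}=0$ and $2y_{-1}=q+\frac58-s$. If $q=2$, then $\norm{\xi_0}_1=\frac32y_{-1}<\xi_{\max}$. All admissible inputs lead to
\begin{align}\label{eq:forced}
y_0\le s-\tfrac58,\qquad y_1\ge1-2s.
\end{align}
The input $(1,-\frac1{4q},\frac{2-4s}{q},0)$ attains both bounds and gives $y_2=y_3=0$. This trajectory satisfies~\eqref{eq:hankel} with $\sigma=0$ if $\sum_j\alpha_jw_j=y_{-1}\mathbf{e}_3+y_0\mathbf{e}_4+y_1\mathbf{e}_5$. For the data below, this is possible with $\norm{\alpha}_1\le6$. If $\eps(1+c_{pe})\le1$, then by~\eqref{eq:arec} its tightening terms are at most $K\eps(1+c_{pe})$ for an absolute constant $K\ge1$. The trajectory is therefore feasible whenever
\begin{align}\label{eq:time0}
K\eps(1+c_{pe})\le s.
\end{align}
In that case, $V_0$ stays below a level independent of $\lambda_\alpha,\lambda_\sigma$ once $\eps$ is small.

\emph{Time $1$.} For any feasible point, \eqref{eq:output} with $k=0$ implies $|\bar y_0|+3\norm{\sigma}_\infty+3\eps\norm{\alpha}_1\le1$. Since $(\bar u,\bar y+\sigma)$ is the combination of data windows with coefficients $\alpha$, the dynamics and~\eqref{eq:forced} give
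\begin{align*}
\textstyle\sum_j\alpha_jy^d_{j-1}&=y_{-1}-\tfrac12\sigma_{-1}\ge\tfrac q2,\\
\bar y_0+\sigma_0+2\sigma_{-1}&=-2y_0+q\bar u_0\ge1-2s.
\end{align*}
Hence every feasible point at time $1$ satisfies
\begin{align}\label{eq:time1}
\frac{q}{2h}\le\norm{\alpha}_1\le\frac{2s}{3\eps}.
\end{align}
For small $\eps$, we may choose $s$ with equality in~\eqref{eq:time0}. The problem is then feasible at time $0$ and infeasible at time $1$, provided that
\begin{align}\label{eq:fail}
q/h>2K(1+c_{pe}).
\end{align}

\emph{(a) The bound on $\xi_0$.} Let $N=17$, $y^d_{-2}=y^d_{12}=q$, $y^d_5=h\in(0,1]$, and $y^d_k=0$ otherwise. The first six columns of $H_6(u^d)$ form a nonsingular anti-triangular matrix. The $w_j$ include $h\mathbf{e}_2$ and $q\mathbf{e}_i$ for all $i\ne2$. Thus $H_{u\xi}$ has full row rank, and Assumption~\ref{ass:data} holds. The second row of $T^{-1}$ is a unit vector, and the other entries are bounded by a constant times $q$. Since the pseudoinverse returns the solution of least Euclidean norm, $c_{pe}\le K'/h$ for an absolute constant $K'$. For $h=1$ and large $q$, \eqref{eq:fail} holds, so feasibility is lost for arbitrarily small $\eps$. The only violated hypothesis is $\norm{\xi_0}_1\le\xi_{\max}$.

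\emph{(b) Property~\eqref{eq:rep}.} Let $q=2$, $N=11$, and $h\in(0,1)$. Set $y^d_k=h^{k+2}$ for $k\ne6$ and $y^d_6=h^8+1$. Subtracting $h^j$ times column $0$ from column $j\ge1$ of $H_6(u^d)$ leaves six columns whose first nonzero entries lie in distinct rows. Hence $u^d$ is persistently exciting of order $6=L+2n$. Moreover, $w_1=hw_0$ and $w_j=h^jw_0+\mathbf{e}_{9-j}$ for $j\in\I{2,6}$. So $H_{u\xi}$ has rank $6$, also in the limit $h=0$, and $\norm{H_{u\xi}^\dagger}_1$ remains bounded as $h\to0$. For small $h$, \eqref{eq:fail} holds again. This time, the only violated hypothesis is~\eqref{eq:rep}.

\emph{(c) The square in~\eqref{eq:noise}.} Use the data of (a) with $q=2$, $s=\frac18$, $\eps=h^{3/2}$, and $h\to0$. Then $\eps(1+c_{pe})\to0$, so~\eqref{eq:time0} eventually holds and $V_0$ remains bounded. Since $\alpha\in\mathbb{R}^{13}$, however, \eqref{eq:time1} gives $V_1\ge\lambda_\alpha\eps/(13h^2)\to\infty$. Smallness of $\eps$ and $\eps c_{pe}$ alone therefore does not imply~\eqref{eq:decay} with uniform constants.

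\section{Conclusion}\label{sec:conclusion}
We proved recursive feasibility, constraint satisfaction, and practical exponential stability of the origin for the data-driven MPC scheme of~\cite{Source} under sufficiently small noise, with the conditions on the initial window and on $c_{pe}$ made explicit. The argument uses one identity for the tightening and one candidate solution, whose switching time depends on the size of the next extended state. It applies to all positive regularization weights, and it bounds the Lyapunov function asymptotically by a multiple of $\eps^2$.

\end{document}
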